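# Generalization Bounds for Adversarial Contrastive Learning with Polylogarithmic Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning (ACL) trains robust representations without labels. For a general hypothesis class, the bound of Wen et al. (2024) has order $\widetilde{\mathcal O}(d/\sqrt n)$ with $n$ samples in dimension $d$, so it says nothing once $d\ge\sqrt n$. We show that if the class is closed under rotations of the input, then the polynomial dependence on $d$ can be removed for every $\ell_r$ attack, although the attack set is not rotation invariant when $r\neq2$. For $\ell_\infty$ attacks we prove the rate $\widetilde{\mathcal O}(\min\{\sqrt{d/n},\,n^{-1/6}\})$. It holds for all Lipschitz losses and is polylogarithmic in the number of negative samples. A matching lower bound shows that the exponent $1/6$ is optimal. Without the invariance, no rate polylogarithmic in $d$ is possible. The results apply to linear models, kernel models and deep networks.

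## 1 Introduction

Contrastive learning fits a representation that places an anchor near a positive sample and far from $k$ negative samples [Arora et al., 2019]. ACL asks for the same after an adversary has perturbed the anchor. Its generalization is harder to analyze because the perturbation depends on the model.

Wen et al. (2024, Theorem 2) bound the adversarial generalization gap of an arbitrary class by the worst-case Rademacher complexity of its scores. They replace the attack set by a net of size $M_\mu$ and pay a factor $\log(nkM_\mu)$. Since $\log M_\mu$ grows linearly in $d$, a class of Rademacher complexity $\mathcal O(n^{-1/2})$ receives the bound $\widetilde{\mathcal O}(d/\sqrt n)$.

Many classes, including linear maps and networks with bounded Frobenius norms, are closed under rotations of the input. We show that for Lipschitz scores this symmetry removes the factor $d$. The contributions are as follows.

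- We prove that every score in such a class is uniformly approximated by a function of a few linear features and of the Gram matrix of its arguments. The number of features is at most the non-adversarial sample complexity given by the Rademacher bound, up to logarithms.
- We derive bounds polylogarithmic in $d$ and $k$ for every $\ell_r$ attack. The key step transfers attacks between models without rotating them, since a rotation would leave the attack set.
- We show that the rate for $\ell_\infty$ attacks is optimal up to logarithms.

| Reference | Class | Attack | Rate |
|---|---|---|---|
| Wen et al. (2024) | any | $\ell_r$ | $d/\sqrt n$ |
| Theorem 3(a) | any | $\ell_r$ | $\sqrt{d/n}$ |
| Theorem 3(b) | invariant | $\ell_\infty$, $\ell_2$ | $n^{-1/6}$ |
| Theorem 3(b) | invariant | other $\ell_r$ | $n^{-\kappa_r}$, $\kappa_r>0$ |
| Theorem 4 (lower bound) | invariant | $\ell_\infty$ | $\min\{\sqrt{d/n},n^{-1/6}\}$ |

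Table 1: Bounds for general classes, with logarithms of $n,d,k$ omitted.

## 2 Related Work

**Adversarial Contrastive Learning.** Zou and Liu (2023) give bounds linear in $k$. Lei et al. (2023) obtain logarithmic dependence on $k$ without an adversary. With an adversary, this is achieved by Ghanooni et al. (2024) for linear and deep models, and by Wen et al. (2024) for general classes. The last work is the closest to ours.

**Adversarial Robustness.** Wen et al. (2024) take the covering of the attack set from Mustafa et al. (2022). Xiao et al. (2024) obtain logarithmic dimension dependence for supervised networks with entrywise $\ell_1$-bounded weights. Our results assume no architecture. Montasser et al. (2019) show that standard uniform convergence does not imply robust uniform convergence. They and Hanneke and Shaeiri (2026) study what specially designed learners can achieve, whereas our bounds hold for every model in the class. Mousavi-Hosseini et al. (2024) exploit low-dimensional structure of the target under $\ell_2$ attacks and ask about $\ell_\infty$ attacks.

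**Techniques.** Our minimax step is in the spirit of Moran and Yehudayoff (2016). The sampling of coordinates follows ideas of Bourgain et al. (1989) and Rudelson (1999). The lower bound uses the private perturbations of Montasser et al. (2019) and the encoding of subsets by code vectors of Feldman (2016) and Magen and Shamir (2023). It also combines random projection with sign counting, as in Ben-David et al. (2002).

## 3 Adversarial Contrastive Learning

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $P_E$ for the orthogonal projection onto $E$. A *rotation* is any orthogonal map. An *$s$-frame* is a $d\times s$ matrix with orthonormal columns. The letters $C,c$ denote positive absolute constants, and $\widetilde{\mathcal O}$ hides an absolute constant times an absolute power of $\lambda=\log(16ndk)$.

The sample $S=\{(x_i,x_i^+,x_{i1}^-,\dots,x_{ik}^-)\}_{i=1}^n$ is i.i.d. In the model of Arora et al. (2019), $x$ and $x^+$ come from one random latent class, and the negatives are drawn independently from the marginal distribution. Our upper bounds hold for any distribution of tuples, and our lower bounds hold in this model.

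Let $\mathcal B=\{\theta:\|\theta\|_r\le\varepsilon\}$ with $1\le r\le\infty$ and $\varepsilon>0$. All sample points and perturbed anchors have $\ell_r$ norm at most $\rho$. They therefore lie in the centered Euclidean ball $\mathcal X$ of radius $\rho_2=\rho\max\{1,d^{1/2-1/r}\}$. For a class $\mathcal F$ of maps $\mathbb R^d\to\mathbb R^{d'}$, the scores and adversarial losses are
$$g_f(x,x^+,x^-)=f(x)^T(f(x^+)-f(x^-)),\qquad \tilde\ell_f=\max_{\theta\in\mathcal B}\ell\big(\{g_f(x+\theta,x^+,x_j^-)\}_{j=1}^k\big).$$
They form the classes $\mathcal G$ and $\widetilde{\mathcal L}_{adv}$. The population and empirical means of $\tilde\ell_f$ are $\widetilde{\mathcal E}(f)$ and $\widetilde{\mathcal E}_n(f)$. The $\ell_\infty$-covering number at radius $\tau$ is $\mathcal N_\infty(\cdot,\tau,S)$.

**Definition 1.** With independent uniform signs $\epsilon_i$, the worst-case Rademacher complexity is
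$$\mathfrak R_n(\mathcal G)=\sup_{Z_1,\dots,Z_n\in\mathcal X^3}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i}\epsilon_ig(Z_i).$$

**Assumption 1.** The loss $\ell$ is $\xi$-Lipschitz for $\|\cdot\|_\infty$ and lies in $[0,B]$ on the score vectors that occur. On $\mathcal X^3$, each $g\in\mathcal G$ is $\eta$-Lipschitz in its first argument for $\|\cdot\|_r$, where $\eta>0$.

**Assumption 2.** We have $f\circ U\in\mathcal F$ for every $f\in\mathcal F$ and every rotation $U$. Each $g\in\mathcal G$ is also $\eta$-Lipschitz in its other two arguments.

Assumption 1 is that of Wen et al. (2024). It implies the Lipschitz part of Assumption 2 when $f(0)=0$, because then $f(x)^T(f(y)-f(y'))=g_f(y,x,0)-g_f(y',x,0)$. Our bounds depend on the class only through
$$A=2\sqrt n\,\mathfrak R_n(\mathcal G)+\eta\rho\qquad\text{and}\qquad A_0=2\sqrt n\,\mathfrak R_n(\mathcal G)+\eta\varepsilon/n\le A .$$

## 4 Theoretical Analysis for ACL

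Section 4.1 gives the upper bound and Section 4.2 the lower bound. All proofs are in the Supplementary Material.

### 4.1 The Generalization Error Bound for ACL

We rescale the inputs so that $\mathcal X$ is the unit ball, which leaves $A$ and $A_0$ unchanged. Triples are viewed as $d\times3$ matrices. We first describe the structure of a single score.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For $0<\beta\le1$, put $L=\lceil4\log_2(2/\beta)\rceil$, $m=\lceil L^2/\beta^2\rceil$ and $s=12mL$. Suppose $m\le n$ and $d\ge2s/\beta^2$. Then for each $g\in\mathcal G$ there is an $s$-dimensional subspace $E$ such that*
$$|g(UZ)-g(Z)|\le CA\beta$$
*for all $Z\in\mathcal X^3$ and all rotations $U$ fixing $E$ pointwise.*

The effect of an $\ell_\infty$ attack depends on how $E$ is placed relative to the cube and the data. The next lemma shows that few placements are essentially different. Let
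$$Q=[-d^{-1/2},d^{-1/2}]^d,\qquad \mathcal Y_{ij}=\{e_1x_i+e_2x_i^++e_3x_{ij}^-:e\in[-1,1]^3\}.$$

**Lemma 1.** *Let all sample points lie in $Q$. Let $s\ge1$, $0<\alpha\le1/2$, $p=s+\alpha^{-2}$ and $d\ge p/\alpha^2$. The $s$-frames can be split into $\exp(\widetilde{\mathcal O}(sp/\alpha^2))$ cells with the following property. For $W,W'$ in one cell, $i\in[n]$ and $\theta\in Q$, there is a vector $\theta'$, each of whose entries is an entry of $\theta$, such that*
$$\big|\,|\sigma\theta+y+Wt|-|\sigma\theta'+y+W't|\,\big|=\widetilde{\mathcal O}(\alpha)\tag{1}$$
*for all $\sigma\in[-1,1]$, $j\in[k]$, $y\in\mathcal Y_{ij}$ and $|t|\le2$. Moreover, $\theta'$ is within Euclidean distance $\widetilde{\mathcal O}(\sqrt\alpha)$ of a permutation of $\theta$.*

These two results control the covering number of the adversarial class. Define
$$\kappa_2=\kappa_\infty=\frac16,\qquad \kappa_r=\frac{2-r}4\quad(1\le r<2),\qquad \kappa_r=\frac{r-2}{10r-4}\quad(2<r<\infty).$$

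**Theorem 2.** *Under Assumptions 1 and 2, for $n^{-\kappa_r}\le\beta\le1$,*
$$\log\mathcal N_\infty\big(\widetilde{\mathcal L}_{adv},\widetilde{\mathcal O}(\xi A\beta),S\big)=\widetilde{\mathcal O}(\beta^{-1/\kappa_r}).$$

Our main result follows.

**Theorem 3.** *Let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$.*

*(a) Under Assumption 1,*
$$\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le3B\sqrt{\frac{\log(2/\delta)}{2n}}+\widetilde{\mathcal O}\Big(\xi A_0\sqrt{\frac dn}\Big).$$

*(b) Under Assumptions 1 and 2,*
$$\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le3B\sqrt{\frac{\log(2/\delta)}{2n}}+\widetilde{\mathcal O}\big(\xi A\,n^{-\kappa_r}\big).$$

**Remark 1.** Let $r=\infty$ and $\xi=1$, and suppose the Rademacher complexity on $N$ points has order $A/\sqrt N$. To make the complexity term at most $\gamma$, the bound of Wen et al. (2024) needs $\widetilde{\mathcal O}(d^2A^2/\gamma^2)$ samples. Theorem 3 needs $\widetilde{\mathcal O}(\min\{dA^2/\gamma^2,\,A^6/\gamma^6\})$. Their complexity is taken over $nkM_\mu$ triples of the perturbed sample, and ours over $n$ triples of $\mathcal X^3$.

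**Remark 2.** Part (a) only inserts an entropy estimate of Rudelson and Vershynin (2006) into the existing net argument. The new result is part (b). We have not optimized the logarithms, and we prove optimality of $\kappa_r$ only for $r=\infty$.

### 4.2 The Lower Bound for ACL

**Theorem 4.** *Let $r=\infty$, $k\ge1$ and $n\ge C$, and let $\ell(\tau)=\max\{0,1+\max_j(-\tau_j)\}$ be the hinge loss.*

*(a) If $d\ge C\sqrt n\log n$, there are a latent class distribution, a radius $\varepsilon$ and a class satisfying Assumptions 1 and 2 with $B=2$ and $A\le C\log^4n$, such that*
$$\mathbb E\sup_{f\in\mathcal F}\big(\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\big)\ge c\min\{\sqrt{d/n},\,n^{-1/6}\}.$$

*(b) If $d\ge Cn$ and closure under rotations is not required, the same expectation can be at least $1/64$ with $A\le C$.*

**Remark 3.** For invariant classes, the worst-case gap thus grows like $\sqrt d$ until $d\approx n^{2/3}$, and at most polylogarithmically afterwards. By part (b), Assumption 1 alone cannot give Theorem 3(b).

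## 5 Explicit Bounds for Hypothesis Classes

To apply Theorem 3 it suffices to bound $A$, which involves no adversary.

### 5.1 Linear and Kernel Hypothesis Classes

Let $\Phi$ be a feature map with $\langle\Phi(Ux),\Phi(Ux')\rangle=\langle\Phi(x),\Phi(x')\rangle$ for all rotations $U$. Examples are the identity and the feature maps of Gaussian and polynomial kernels. Suppose that on $\mathcal X$ it has norm at most $B_\Phi$ and Euclidean Lipschitz constant $L_\Phi$.

**Theorem 5.** *The class $\{x\mapsto W\Phi(x):\|W\|_F\le R\}$ satisfies Assumption 2 with $A\le4R^2B_\Phi(B_\Phi+L_\Phi\rho_2)$.*

### 5.2 Multi-layer Neural Network

**Theorem 6.** *The class of bias-free ReLU networks of depth $D$ with $\|W_l\|_F\le B_l$ satisfies Assumption 2 with $A\le C\sqrt D\,\rho_2^2\prod_{l}B_l^2$.*

**Remark 4.** Neither bound involves a width or the output dimension. Apart from logarithms, $d$ enters Theorem 3(b) only through the Euclidean radius $\rho_2$ of the domain. Theorem 4 concerns the worst invariant class, and particular classes may admit faster rates.

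## 6 Conclusions

For rotation-invariant classes with Lipschitz scores, the non-adversarial Rademacher complexity controls the generalization of ACL under every $\ell_r$ attack, at a cost polylogarithmic in the dimension. Under $\ell_\infty$ attacks the optimal high-dimensional rate is $n^{-1/6}$, up to logarithms. Our exponents deteriorate as $r$ approaches $2$ from either side, and we do not know whether $n^{-1/6}$ is attainable for all $r$.

## Supplementary Material

### A Preliminaries

A class *$\gamma$-shatters* $z_1,\dots,z_N$ if there are levels $s_i$ such that for every $I\subseteq[N]$ some member is at least $s_i+\gamma$ at $z_i$ for $i\in I$, and at most $s_i-\gamma$ for $i\notin I$. The largest such $N$ is $\mathrm{fat}(\gamma)$. Besides symmetrization, contraction and elementary concentration, we use the following results.

**(T1)** For a $[0,B]$-valued class, with probability $1-\delta$ every generalization gap is at most $2\widehat{\mathfrak R}_S+3B\sqrt{\log(2/\delta)/2n}$. The empirical Rademacher complexity satisfies Dudley's bound $\widehat{\mathfrak R}_S\le4\tau_0+12n^{-1/2}\int_{\tau_0}^\infty\sqrt{\log\mathcal N_2(\tau)}\,d\tau$, where $\mathcal N_2\le\mathcal N_\infty$ is the empirical $L_2$ covering number [Bartlett and Mendelson, 2002; Srebro et al., 2010].

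**(T2)** Consider a class bounded by $1$ on $P$ points, and let $0<\tau<1/2$ and $0<a<1$. Then $\log\mathcal N_\infty(\tau)\le Cv\log(P/v\tau)\log^a(2P/v)$ with $v=\mathrm{fat}(ca\tau)$, read as $0$ if $v=0$ [Rudelson and Vershynin, 2006, Theorem 4.4]. Also $\log\mathcal N_2(\tau)\le C\,\mathrm{fat}(c\tau)\log(2/\tau)$ [Mendelson and Vershynin, 2003].

**(T3)** If $|w_1|,\dots,|w_d|\le b$, the Euclidean unit ball has a $\tau$-net of log-size at most $Cb^2\log(2d)/\tau^2$ for the seminorm $\max_a|\langle w_a,\cdot\rangle|$ [Pajor and Tomczak-Jaegermann, 1986].

**(T4)** Let $X\ge0$ be a convex $1$-Lipschitz function of independent variables, each in an interval of length $b$. Then $\Pr(|X-\sqrt{\mathbb EX^2}|>\tau)\le Ce^{-c\tau^2/b^2}$. Talagrand (1995) states this around the median, which it then places within $Cb$ of $\sqrt{\mathbb EX^2}$.

**(T5)** Any $N$ polynomials of degree at most two in $w$ variables have at most $(CN)^w$ sign patterns in $\{-,0,+\}^N$ [Warren, 1968; Pollack and Roy, 1993].

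If a real class $\mathcal H$ is bounded by $b$, contraction and the identity $4uv=(u+v)^2-(u-v)^2$ give
$$\mathfrak R_n(\{g_h:h\in\mathcal H\})\le8b\,\mathfrak R_n(\mathcal H).\tag{2}$$

Until the end of Section D, $\mathcal X$ is the unit ball. Under Assumption 2, each $g$ is $A$-Lipschitz in each argument for the Euclidean norm. To see this, rotate the increment onto the main diagonal if $r\ge2$, or onto an axis if $r\le2$. Its $\ell_r$ norm is then $\rho$ times its Euclidean norm.

**Lemma 2.** *Let $A'\in\{A_0,A\}$. Then $\mathfrak R_m(\mathcal G)\le A'/\sqrt m$ for $m\le n$, and any two scores differ by at most $2A'$. On any $P$ triples, with $l=\log(16nP)$ and $C\log l/\sqrt n\le\beta\le1$,*
$$\log\mathcal N_\infty(\mathcal G,\beta A')\le Cl\log^2l/\beta^2 .$$

*Proof.* Repeat each of $m$ points $q=\lfloor n/m\rfloor$ times. A sum of $q$ signs is symmetric and has mean modulus at least $\sqrt{q/2}$. Jensen's inequality therefore gives $n\mathfrak R_n\ge\sqrt{q/2}\,m\mathfrak R_m\ge\frac12\sqrt{nm}\,\mathfrak R_m$. The case $m=1$ bounds the differences.

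If $m\le n$ points are $\gamma$-shattered, then $\gamma\le\mathfrak R_m$. Hence $\mathrm{fat}(\gamma)\le A'^2/\gamma^2$ for $\gamma>A'/\sqrt n$. Subtract a fixed score, divide by $4A'$, and apply (T2) with $a=1/\log l$. ∎

Suppose every attack can be replaced by one of $M$ fixed attacks while changing all scores by at most $C\beta A'$. Applying Lemma 2 to the resulting $nkM$ triples, as in Lemma 1 of Wen et al. (2024), gives
$$\log\mathcal N_\infty(\widetilde{\mathcal L}_{adv},C\xi\beta A',S)\le Cl\log^2l/\beta^2,\qquad l=\log(16n^2kM).\tag{3}$$
Since $\eta\varepsilon\le nA'$, a volumetric net has $M\le(3n/\beta)^d$. In that case (3) is $\widetilde{\mathcal O}(d/\beta^2)$.

The next lemma is a relative of the Powers–Størmer inequality.

**Lemma 3.** *(i) Let $Z,Z'$ be triples in a Euclidean space of dimension at least three, with $\big||Ze|-|Z'e|\big|\le\beta$ for all unit $e\in\mathbb R^3$. Then $\|UZ-Z'\|_F\le C\beta$ for some rotation $U$.*

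*(ii) Let $Z,Z'\in\mathcal X^3$, and let $W,W'$ be $s$-frames with $d\ge s+3$. Suppose $\big||Ze+Wt|-|Z'e+W't|\big|\le\beta$ for all unit $e$ and all $|t|\le2$. Then some rotation satisfies $UW=W'$ and $\|UZ-Z'\|_F\le C\beta$.*

*Proof.* (i) Put $P=(Z^TZ)^{1/2}$, $P'=(Z'^TZ')^{1/2}$, $X=P-P'$ and $T=P+P'$. By polar decomposition it suffices to show $\|X\|\le24\beta$. Assume $X\neq0$ and work in an eigenbasis of $T$, with eigenvalues $t_a$. Choose an entry with $|X_{ab}|\ge\|X\|/3$, and let $t=\max\{t_a,t_b\}$. Since $-T\preceq X\preceq T$, we have $t\ge|X_{ab}|\geq\|X\|/3$.

For a unit vector $e$ in the span of the $a$-th and $b$-th basis vectors,
$$|e^T(P^2-P'^2)e|\le\beta(|Pe|+|P'e|)\le\beta(t+\|X\|)\le4\beta t.$$
The $(a,b)$ entry of $P^2-P'^2=(XT+TX)/2$ is $X_{ab}(t_a+t_b)/2$. Hence $|X_{ab}|\le8\beta$.

(ii) Comparing squared norms at $t$ and $-t$ gives $\|W^TZ-W'^TZ'\|\le C\beta$. Minimizing over $t$ shows that the components of $Z$ and $Z'$ orthogonal to their frames satisfy the hypothesis of (i). Map $W$ to $W'$, and use (i) between the complements. ∎

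### B Proof of Theorem 1

Let $O_F$ be the group of rotations fixing the subspace $F$ pointwise, with its Haar measure.

**Step 1: random subspaces.** We claim that for every subspace $E_0$ there is a finitely supported random subspace $F\supseteq E_0$, with $\dim F\le\dim E_0+3m$, such that
$$\mathbb E_F\,\mathbb E_{U\in O_F}|g(UZ)-g(Z)|\le3A/\sqrt m\quad\text{for every }Z\in\mathcal X^3.\tag{4}$$

Let $\mathbb P$ be a distribution on a finite net of $\mathcal X^3$. Draw $m$ triples from $\mathbb P$, and let $F$ be spanned by $E_0$ and their columns. By invariance and contraction, the functions $|g\circ U-g|$, over all rotations $U$, have Rademacher complexity at most $A/\sqrt m$. Those with $U\in O_F$ vanish on the sample. Symmetrization gives
$$\mathbb E\sup_{U\in O_F}\mathbb P|g\circ U-g|\le2A/\sqrt m.$$
So against each $\mathbb P$ some $F$ achieves $2A/\sqrt m$. By the minimax theorem, a finite mixture of subspaces achieves this at every net point, up to arbitrarily small slack. Lipschitz continuity and a fine enough net give (4).

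**Step 2: a chain of subspaces.** Start from $E_0=\{0\}$. Given $E_l$, let $F_l$ be the random subspace that Step 1 provides for $E_l$, and put $M_l=\mathbb E(P_{F_l}-P_{E_l})$. This matrix is positive semidefinite with trace at most $3m$. Obtain $E_{l+1}$ by adding to $E_l$ the eigenvectors of $M_l$ with eigenvalue above $1/4$. There are at most $12m$ of them, so $\dim E_L\le s$. Take any $s$-dimensional $E\supseteq E_L$.

**Step 3: a coupling along the reversed chain.** Let $Z_L=Z$ and $Z_L'=UZ$ with $U\in O_E$. For $l=L-1,\dots,0$, draw $F_l$ independently. Let $R,R'$ be the projections of $Z_{l+1},Z'_{l+1}$ onto $F_l^\perp$. Choose $V\in O_{F_l}$ measurably to minimize $\|R-VR'\|_F$. Draw a Haar element $U_l\in O_{F_l}$ and set
$$Z_l=U_lZ_{l+1},\qquad Z_l'=U_lVZ'_{l+1}.$$
Both $U_l$ and $U_lV$ are conditionally Haar distributed, so (4) yields
$$|g(Z_L)-g(Z_L')|\le6LA/\sqrt m+CA\,\mathbb E\|Z_0-Z_0'\|_F.\tag{5}$$

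Write $Z_l-Z_l'=D_l+N_l$, where $D_l=P_{F_l}(Z_{l+1}-Z'_{l+1})$ and $N_l=U_l(R-VR')$. The columns of $Z_L-Z_L'$ are orthogonal to $E_L$. Since $F_l\supseteq E_l$, induction shows that the columns of $D_l$ and of $N_l$ are orthogonal to $E_l$.

The two triples always have the same Gram matrix. Hence $\|R^TR-R'^TR'\|\le C\|D_l\|_F$, and so $\big||Re|-|R'e|\big|\le C\|D_l\|_F^{1/2}$ for unit $e$. Lemma 3(i) gives
$$\|N_l\|_F^2\le C\|D_l\|_F.$$

Let $a_l=\mathbb E\|D_l\|_F^2\le12$. For $l\ge1$,
$$a_{l-1}=\mathbb E\operatorname{tr}\big[(D_l+N_l)^TM_{l-1}(D_l+N_l)\big].$$
The term in $D_l$ alone is at most $a_l/4$, because its columns are orthogonal to $E_l$. Given everything drawn before $U_l$, each column of $N_l$ is uniform on a sphere of $F_l^\perp$, and $\dim F_l^\perp\ge d/2$. So the cross term vanishes, and the term in $N_l$ is at most $(6m/d)\,\mathbb E\|N_l\|_F^2$. Therefore
$$a_{l-1}\le\tfrac14a_l+C\tfrac md\sqrt{a_l}\le\tfrac12a_l+C(m/d)^2 .$$
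It follows that $a_0\le C(2^{-L}+(m/d)^2)$. Then $\mathbb E\|Z_0-Z_0'\|_F\le Ca_0^{1/4}\le C\beta$, and (5) completes the proof. ∎

### C Proof of Lemma 1

Round the entries of each frame toward zero to multiples of $\alpha/d$. This moves the frame by at most $\alpha$ in operator norm, so it suffices to treat the rounded matrices. They satisfy $0<\|W\|_F^2\le s$ and $\|W\|\le2$. We write $W_a$ for the rows.

A *rule* is a triple $\omega=(\phi,v,y')$. Here $\phi:\mathbb R\to[-d^{-1/2},d^{-1/2}]$ is nondecreasing, $v\in\mathbb R^s$, and $y'$ is a linear combination of at most $\lceil\alpha^{-2}\rceil+3$ sample points. A rule assigns to $W$ the vector
$$\omega(W)_a=\phi(\langle W_a,v\rangle+y_a').$$
We show that rules transfer within a cell, and that a random rule can imitate any attack.

**Step 1: the cells.** Let $\mathcal U$ consist of all vectors $\sigma\omega(W)+y+Wt$, where $\omega$ is a rule, $|\sigma|\le1$, $y\in\bigcup_{i,j}\mathcal Y_{ij}$ and $|t|\le2$. They have norm at most $8$. Put
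$$\pi_a=\frac{|W_a|^2}{2\|W\|_F^2}+\frac1{2d},\qquad\|u\|_\pi=\max_a\frac{|u_a|}{\sqrt{\pi_a}},\qquad q=\lceil p/\alpha^2\rceil.$$
In the norm $\|\cdot\|_\pi$, the set $\mathcal U$ has radius at most $C\sqrt s$. We claim that for $\tau\ge1/q$ it has a $\tau$-net of log-size $\widetilde{\mathcal O}(p/\tau^2)$.

For the part $Wt$ this is (T3), since $|W_a|/\sqrt{\pi_a}\le\sqrt{2s}$. The part $\sigma\omega(W)+y$ has norm at most $6$, so it matters only for $\tau\le C$. By (T5), after choosing which sample points appear in $y'$, the vectors $Wv+y'$ induce in total $\exp(\widetilde{\mathcal O}(p))$ weak orderings of $[d]$. Given the ordering, $\omega(W)$ is determined to accuracy $\tau$ by $C/\tau$ cut points. The parameters $\sigma$ and $y$ cost $\widetilde{\mathcal O}(1)$. The total is $\widetilde{\mathcal O}(p+1/\tau)$, which proves the claim.

Draw $a_1,\dots,a_q$ independently from $\pi$, and define
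$$|u|_*^2=\frac1q\sum_{l}\frac{u_{a_l}^2}{\pi_{a_l}},\qquad \Delta_R=\mathbb E\sup_{u\in\mathcal U,\,|u|\le R}\big||u|_*^2-|u|^2\big|.$$
The empirical $L_2$ distance between the functions $u_a^2/\pi_a$ and $u_a'^2/\pi_a$ is at most $\|u-u'\|_\pi(|u|_*+|u'|_*)$. Symmetrization and Dudley's bound, truncated at $\|\cdot\|_\pi$-scale $1/q$, give
$$\Delta_R\le\zeta\,\mathbb E\sup_{u\in\mathcal U,\,|u|\le R}|u|_*\le\zeta\sqrt{R^2+\Delta_R},$$
where $\alpha\le\zeta=\widetilde{\mathcal O}(\sqrt{p/q})=\widetilde{\mathcal O}(\alpha)$. Hence $\Delta_R\le\zeta R+\zeta^2$.

Apply Markov's inequality at the radii $R=\zeta,2\zeta,4\zeta,\dots$, stopping once $R\ge8$. There are $\mathcal O(\lambda)$ of them. Some sample then satisfies $\big||u|_*^2-|u|^2\big|\le C\lambda\zeta\max\{|u|,\zeta\}$ on all of $\mathcal U$, and hence $\big||u|_*-|u|\big|=\widetilde{\mathcal O}(\alpha)$.

Fix such a sample for each $W$. Label $W$ by the indices $a_l$, the rows $W_{a_l}$ and the number $\|W\|_F$. There are $\exp(\widetilde{\mathcal O}(qs))$ labels, and they define the cells. The label and $(\sigma,\omega,y,t)$ determine $|u|_*$. So for $W,W'$ in one cell and every rule,
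$$\big|\,|\sigma\omega(W)+y+Wt|-|\sigma\omega(W')+y+W't|\,\big|=\widetilde{\mathcal O}(\alpha).\tag{6}$$

**Step 2: imitating an attack.** Fix $i$ and $\theta$, and let $\mathcal V$ be the set of entries of $\theta$. The *histogram* of a vector in $\mathcal V^d$ counts the occurrences of each value. Let $F_j$ be the span of $\mathcal Y_{ij}$ and the columns of $W$. Let $F_*$ be one of the spaces $F_j$ nearest to $\theta$.

We construct a random rule $\omega$ with values in $\mathcal V$ such that, with $\Delta=\mathbb E\,\omega(W)-\theta$:

1. the expected histogram of $\omega(W)$ is the histogram of $\theta$;
2. $\Delta\perp F_*$;
3. $|\langle\Delta,u\rangle|\le2\alpha|u|$ for every $j$ and every $u\in F_*+F_j$.

Let $F$ be spanned by $F_*$ and at most $\lceil\alpha^{-2}\rceil$ further negatives. Consider the convex hull of the pairs (projection onto $F$, histogram) of all $\vartheta\in\mathcal V^d$. Each vertex is the unique maximizer of a functional $\sum_a[u_a\vartheta_a+\chi(\vartheta_a)]$, with $u\in F$ and $\chi:\mathcal V\to\mathbb R$. It is therefore attained by $\vartheta_a=\phi(u_a)$, where $\phi(z)$ is the largest maximizer of $z\tau+\chi(\tau)$ over $\tau\in\mathcal V$. This $\phi$ is nondecreasing, so every vertex comes from a rule. Writing the pair of $\theta$ as a convex combination of vertices gives a random rule with property 1 and $\Delta\perp F$.

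The vectors $\Delta$ of all random rules with properties 1 and 2 form a polytope $\mathcal D$, and they satisfy $|\Delta|\le2$. Let $\bar u$ lie in the convex hull of the unit balls of the spaces $F_*+F_j$. By Maurey's sampling argument, $\bar u$ is within $\alpha$ of an average of $\lceil\alpha^{-2}\rceil$ points of these balls. That average lies in a space $F$ as above. Hence $\min_{\Delta\in\mathcal D}\langle\Delta,\bar u\rangle\le2\alpha$, and the minimax theorem gives property 3.

Now take $w\in F_j$. Property 1 gives $\mathbb E|\omega(W)|^2=|\theta|^2$. With property 2 we get
$$\mathbb E|\sigma\omega(W)+w|^2-|\sigma\theta+w|^2=2\sigma\langle\Delta,\,w+\sigma P_{F_*}\theta\rangle.$$
By the choice of $F_*$,
$$|w+\sigma P_{F_*}\theta|\le|\sigma\theta+w|+|\sigma|\operatorname{dist}(\theta,F_*)\le2|\sigma\theta+w|.$$
Property 3 then shows that $(\mathbb E|\sigma\omega(W)+w|^2)^{1/2}$ is within $8\alpha$ of $|\sigma\theta+w|$. Put $w=y+Wt$, and use (6) and Minkowski's inequality:
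$$\Big|\big(\mathbb E|\sigma\omega(W')+y+W't|^2\big)^{1/2}-|\sigma\theta+y+Wt|\Big|=\widetilde{\mathcal O}(\alpha).\tag{7}$$

**Step 3: rounding.** Let $\theta'$ have independent coordinates with the same marginals as $\omega(W')$. This does not change the expectation in (7). The parameters $(\sigma,j,y,t)$ have an $\alpha$-net of log-size $\widetilde{\mathcal O}(s)$, and $d\ge s/\alpha^2$. So (T4) with $b=2/\sqrt d$ and a union bound give (1) with probability at least $3/4$.

For $\tau\in\mathcal V$, replacing $\phi$ by $d^{-1/2}\mathbf 1[\phi\ge\tau]$ gives another rule. The squared norm of its output is the fraction of entries of the original output that are at least $\tau$. By (6), property 1 and Hoeffding's inequality, the empirical distribution functions of the entries of $\theta$ and $\theta'$ differ uniformly by $\widetilde{\mathcal O}(\alpha)$, with probability at least $3/4$.

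Fix $\theta'$ for which both events hold. Let $\theta''$ be $\theta$ rearranged in the order of $\theta'$. Then $\|\theta'-\theta''\|_1/d$ is the $L_1$ distance between the two distribution functions, which is $\widetilde{\mathcal O}(\alpha/\sqrt d)$. Hence $|\theta'-\theta''|^2\le2d^{-1/2}\|\theta'-\theta''\|_1=\widetilde{\mathcal O}(\alpha)$. ∎

### D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Note that $\beta\ge n^{-1/4}$. If $n\le C\lambda^4$ the claim is trivial, since the class has diameter at most $2\xi A=\widetilde{\mathcal O}(\xi A\beta)$. Otherwise the condition $m\le n$ of Theorem 1 holds, and so does the lower bound on $\beta$ in each use of Lemma 2 below.

Suppose first that $r<2$. Keeping the $q=\lceil\beta^{-2r/(2-r)}\rceil$ largest entries of an attack moves it by at most $q^{1/2-1/r}\le\beta$ in Euclidean norm. The $q$-sparse attacks have a Euclidean $\beta$-net of log-size $\widetilde{\mathcal O}(q)$. So (3) gives $\widetilde{\mathcal O}(q/\beta^2)=\widetilde{\mathcal O}(\beta^{-1/\kappa_r})$.

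Now let $r\ge2$. Take $s=\widetilde{\mathcal O}(\beta^{-2})$ from Theorem 1. Set $\alpha=\beta/2$ if $r\in\{2,\infty\}$, and $\alpha=\frac12\beta^{2r/(r-2)}$ otherwise. With $p=s+\alpha^{-2}$, we have $sp/\alpha^2=\widetilde{\mathcal O}(\beta^{-1/\kappa_r})$ in both cases. If $d<p/\alpha^2$, the volumetric case of (3) suffices. So assume $d\ge p/\alpha^2$.

*Types.* For each $f$, let $W_f$ be a frame of the subspace that Theorem 1 gives for $g_f$. Let $O_f$ be a rotation taking the standard frame to $W_f$, and put $\psi_f=g_f\circ O_f\in\mathcal G$. The triples in $\mathcal X\cap\mathbb R^{s+3}$ have a $\beta$-net of log-size $\widetilde{\mathcal O}(s)$. By Lemma 2, the functions $\psi_f$ therefore fall into $\exp(\widetilde{\mathcal O}(s/\beta^2))$ groups, within which they differ by at most $CA\beta$ on all such triples. The *type* of $f$ consists of this group and the cell of $W_f$ in Lemma 1, applied as specified below. There are $\exp(\widetilde{\mathcal O}(\beta^{-1/\kappa_r}))$ types.

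Let $f,f'$ have the same type, and let $U$ be a rotation with $UW_f=W_{f'}$. For any $Z\in\mathcal X^3$, rotations fixing $\mathbb R^s$ take $O_f^{-1}Z$ and $O_{f'}^{-1}UZ$ to one and the same triple in $\mathbb R^{s+3}$. By Theorem 1,
$$|g_f(Z)-g_{f'}(UZ)|\le CA\beta.\tag{8}$$

*Transfer.* Take any finite family in $\mathcal F$, and fix an optimal attack for each member and each $i$. We show that after discarding at most half of the family, the following holds. For $f,f'$ of the same type and the attack $\theta$ of $f$ at $i$, there is $\theta'\in\mathcal B$ satisfying (1) for $W_f,W_{f'}$ with error $\widetilde{\mathcal O}(\beta)$.

- *Case $r=\infty$.* The sample points and attacks lie in $Q$, so Lemma 1 applies directly. Its output lies in $\mathcal B$ because its entries are entries of $\theta$.
- *Case $r=2$.* Let $T=C\sqrt\lambda$. In a uniformly random orthonormal basis, the sample points and the $n$ attacks of a given member all lie in $TQ$ with probability at least $1/2$. Fix a basis that works for half of the family. Apply Lemma 1 to these vectors divided by $T$, and scale back. By (1) with $y=t=0$, the output is within $\widetilde{\mathcal O}(\beta)$ of $\mathcal B$, and we project it onto $\mathcal B$.
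- *Case $2<r<\infty$.* Let $T=\beta^{-2/(r-2)}$. Setting to zero the entries of modulus above $T/\sqrt d$ moves a sample point or an attack by at most $T^{1-r/2}=\beta$. Apply Lemma 1 to the truncated vectors divided by $T$, and scale back. The output is within $\widetilde{\mathcal O}(T\sqrt\alpha)=\widetilde{\mathcal O}(\beta)$ of a permutation of the truncated attack. This permutation lies in $\mathcal B$, and we take it as $\theta'$.

For each $j$, Lemma 3(ii) and (8) now give
$$|g_f(x_i+\theta,x_i^+,x_{ij}^-)-g_{f'}(x_i+\theta',x_i^+,x_{ij}^-)|=\widetilde{\mathcal O}(A\beta).$$
The rotation used here depends on $j$, but $\theta'$ does not. Thus $\tilde\ell_{f'}\ge\tilde\ell_f-\widetilde{\mathcal O}(\xi A\beta)$ on every tuple of $S$, and the reverse inequality holds by symmetry.

A family separated by more than this amount has at most twice as many members as there are types. A maximal such family is the required cover. ∎

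**Proof of Theorem 3.** We apply (T1), recalling that the class has diameter at most $2\xi A_0$. For (a), integrate the volumetric case of (3) over $\beta\ge C\lambda/\sqrt n$. For (b), let $\kappa=\kappa_r\le1/4$. Theorem 2 gives
$$\widehat{\mathfrak R}_S(\widetilde{\mathcal L}_{adv})\le\widetilde{\mathcal O}(\xi A)\Big(n^{-\kappa}+n^{-1/2}\int_{n^{-\kappa}}^1\beta^{-1/(2\kappa)}d\beta\Big)=\widetilde{\mathcal O}(\xi An^{-\kappa}).\qquad∎$$

### E Proof of Theorem 4

We first build an invariant class of small complexity from bumps around a rigid set of points. In this section the Rademacher complexity of a scalar class is taken over all of $\mathbb R^d$.

**Lemma 4.** *Let $\mathsf V\subset\mathbb R^{2p}$ have at most $e^{p/16}$ points, all of norm $\sqrt2$ and at mutual distances at least $1$. There are unit vectors $k_v\in\mathbb R^p$ such that $K=\{(v,k_v):v\in\mathsf V\}$ has the following property. For $0<\mu\le1/8$, let $\mathcal H$ consist of $0$ and the functions $h_J=(\mu-\operatorname{dist}(\cdot,JK))_+$, over all linear isometries $J:\mathbb R^{3p}\to\mathbb R^d$. Then*
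$$\mathfrak R_n(\mathcal H)\le C\mu\sqrt{p/n}\,\log^3(4n).$$

*Proof.* Choose the $k_v$ independently and uniformly, and let $q=\lceil Cp\rceil$. We claim that with positive probability:

(R) no linear contraction $T$ of $\mathbb R^{3p}$ admits $2q$ distinct points $a_l,b_l\in K$ with $|Ta_l-b_l|\le1/4$ for all $l\le q$.

The contractions have a $1/8$-net of size at most $17^{9p^2}$, and passing to the net replaces $1/4$ by $1/2$. Fix a net point and the pairs, and condition on the $a_l$. A uniform unit vector lies within $1/2$ of a given point with probability at most $e^{-3p/8}$. The failure probability is thus at most $17^{9p^2}e^{qp/8}e^{-3qp/8}<1$. Fix $K$ satisfying (R).

Suppose $y_1,\dots,y_N$ are $\gamma$-shattered with levels $s_i$, where $N\le n$. Put $r_i=\mu-s_i\in[\gamma,\mu]$. The pattern $[N]$ supplies $J_0$ and $a_i\in K$ with $|y_i-J_0a_i|\le\mu$. A nonempty pattern $I$ supplies $J$ and points $b_i\in K$ with
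$$|y_i-Jb_i|\le r_i-\gamma\quad(i\in I),\qquad\operatorname{dist}(y_i,JK)\ge r_i+\gamma\quad(i\notin I).$$
For $i\in I$ we have $|J_0a_i-Jb_i|\le1/4$. Since $K$ is $1$-separated, $a_i\mapsto b_i$ is a well-defined injection. Let $\mathsf M$ be the set of points that it moves. Each moved pair meets at most two others, so a third of them are disjoint. Applying (R) to $T=J^TJ_0$ gives $|\mathsf M|<3q$.

Put $v_i=(a_i,(\mathbf 1[a_i=a])_{a\in\mathsf M})$. There is a linear map $\Gamma$ sending $v_i$ to $Ja_i$ if $a_i\notin\mathsf M$, and to $Jb$ if $a_i$ is moved to $b$. Then $|y_i-\Gamma v_i|$ is at most $r_i-\gamma$ on $I$ and at least $r_i+\gamma$ off $I$.

A normalized Gaussian map $\Pi$ into dimension $w=\lceil C(\mu/\gamma)^2\log(4n)\rceil$ preserves these $N$ norms within factors $1\pm\gamma/4\mu$, with probability at least $1/2$. So one $\Pi$ works for half of the nonempty patterns. Each of those patterns is determined by the signs of the polynomials $|\Pi y_i-\Gamma'v_i|^2-r_i^2$ at some matrix $\Gamma'$ with at most $w(3p+3q)$ entries. There are at most $(N+1)^{3q}$ choices of $\mathsf M$. By (T5),
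$$2^{N-2}\le(N+1)^{3q}(CN)^{w(3p+3q)}.$$
Hence $N\le Cp(\mu/\gamma)^2\log^2(4n)$. The second part of (T2) and Dudley's bound finish the proof. ∎

**Reduction to a scalar class.** Let $\mathcal H\ni0$ consist of Euclidean $1$-Lipschitz functions into $[0,\mu]$, with $\mu\le1/8$, supported in the ball of radius $3$. Let $x_1,\dots,x_N$ be distinct points with $\|x_i\|_\infty\le3\varepsilon$, where $N\ge2n$. Say that $h$ *realizes* $I\subseteq[N]$ if it vanishes at every $x_i$ and its maximum over $x_i+\mathcal B$ is $\mu\mathbf 1[i\in I]$. Put
$$R_0=\max\{3,4\varepsilon\sqrt d\},\qquad f_0(x)=\min\{1,(|x|-R_0)_+\},\qquad\mathcal F=f_0+\mathcal H.$$
Take two equally likely latent classes. The first is uniform on the $x_i$, and the second is the single point $x_*=3R_0d^{-1/2}(1,\dots,1)$. Each $f\in\mathcal F$ is $1$-Lipschitz with values in $[0,1]$. We may take $B=2$, $\eta=\sqrt d$ and $\rho=4R_0/\sqrt d$. By (2),
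$$A\le16\sqrt n\,\mathfrak R_n(\mathcal H)+4R_0.\tag{9}$$

If $h$ realizes $I$, the adversarial hinge losses of $f_0+h$ and $f_0$ agree, with one exception. When the anchor is some $x_i$ with $i\in I$ and some negative equals $x_*$, the first is larger by $\mu$.

Let $I(S)$ index the points $x_i$ that are not anchors in $S$. For $I=I(S)$ the exception never occurs in $S$, but it has probability at least $\frac14\cdot\frac12$. The gap of the fixed function $f_0$ has mean zero. Therefore
$$\mathbb E\sup_f\big(\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\big)\ge\frac\mu8\Pr\big(I(S)\text{ is realized}\big).\tag{10}$$

**Proof of (a).** Let $b$ be the least power of two with $b\ge\max\{n^{1/3},C_1n/d\}$. The hypotheses allow us to assume $b\le\sqrt n$. Let $H$ be a Hadamard matrix with columns $H_1,\dots,H_b\in\{\pm1\}^b$. Put $G=\lceil2n/b^2\rceil$, $N=Gb^2$ and $p=\lceil C_2b\log n\rceil$. We index the $N$ points by $(u,a,i)\in[G]\times[b]\times[b]$.

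*Code vectors.* Draw independent uniform vectors $z_{u,a,T}\in\{\pm p^{-1/2}\}^p$, for all $u,a$ and all $T\subseteq[b]$. With probability at least $0.9$, all inner products between different code vectors are at most $1/4$.

For a pattern $I$, write $z_{u,a}$ for the code vector with $T=\{i:(u,a,i)\in I\}$. Let $Z_u$ be the matrix with rows $z_{u,1},\dots,z_{u,b}$. Call $I$ *good* if
$$\Big\|\sum_uZ_u^TZ_u\Big\|\le C_3G\quad\text{and}\quad\big\|HZ_{u'}z_{u,a}-\mathbf 1[u'=u]H_a\big\|_\infty\le\tfrac14\ \text{ for all }u,u',a.$$
Each fixed $I$ is good with probability at least $0.9$. The first condition follows from the standard norm bound $C(\sqrt{Gb}+\sqrt p)$ for a $Gb\times p$ random sign matrix. For the second, given $z_{u,a}$, each entry is $1/p$ times a sum of at most $bp$ independent signs. Its modulus exceeds $1/4$ with probability at most $2e^{-p/32b}$.

The law of $I(S)$ does not depend on the code vectors. We can therefore fix code vectors with inner products at most $1/4$ for which $I(S)$ is good with probability at least $0.8$. Apply Lemma 4 to $\mathsf V=\{(z_{u,a,T},\mathbf e_i):i\in T\}$, where $\mathbf e_i$ is a standard basis vector of $\mathbb R^p$. This set has at most $N2^b\le e^{p/16}$ points.

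*The points.* Use $G+1$ blocks of $b$ coordinates, and $d_1=\max\{Gb,3p\}$ further coordinates. The total is $d_0\le C(n/b+b\log n)\le d$. Assume for now that $d=d_0$. Put
$$\nu=(C_3G)^{-1/2},\qquad w=\nu/\sqrt b,\qquad\varepsilon=C_4\sqrt{\frac{\log n}{Gb}}\ge2w,\qquad\mu=cb^{-1/2}\le\nu/8.$$
The last inequality uses $b\ge n^{1/3}$. Let $x_{u,a,i}$ equal $(\varepsilon+\frac34w)H_a$ in block $u$, equal $(\varepsilon+\frac34w)H_i$ in block $G+1$, and vanish elsewhere.

*Every good $I$ is realized.* Define a contraction on $\mathbb R^{3p}$ by
$$M(z,e,k)=w\,(HZ_1z,\dots,HZ_Gz,He_{1:b}).$$
Extend it to the isometry $J=(M,\,O(\mathrm{Id}-M^TM)^{1/2})$, where $O:\mathbb R^{3p}\to\mathbb R^{d_1}$ is an isometry. For $(u,a,i)\in I$, let $t_{u,a,i}\in K$ be the point that begins with $(z_{u,a},\mathbf e_i)$. For a random $O$, the last $d_1$ coordinates of all the $Jt_{u,a,i}$ have modulus at most $\varepsilon$ with positive probability. Fix such an $O$.

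Let $(u,a,i)\in I$, and consider the entries of $x_{u,a,i}-Jt_{u,a,i}$. Their moduli lie in $[\varepsilon-w/2,\varepsilon]$ in blocks $u$ and $G+1$, and are at most $w/4$ in the other blocks. So the adversary can reach $Jt_{u,a,i}$, where $h_J=\mu$.

Let $(u,a,i)\notin I$ and $t=(z,\mathbf e_{i'},k)\in K$. Then $z\ne z_{u,a}$ or $i'\ne i$. Let $v$ be the unit vector $H_a/\sqrt b$ in block $u$ in the first case, and $H_i/\sqrt b$ in block $G+1$ in the second. Then
$$\langle Jt,v\rangle\le\nu/4,\qquad\langle x_{u,a,i}+\theta,v\rangle\ge3\nu/4\quad\text{for all }\theta\in\mathcal B.$$
So $h_J$ vanishes on $x_{u,a,i}+\mathcal B$.

Finally, for every $(u,a,i)$ and the first choice of $v$, we have $\langle x_{u,a,i},v\rangle\ge2\nu$, while $\langle Jt,v\rangle\le\nu$ on $K$. So $h_J$ vanishes at all the unperturbed points, and it realizes $I$.

*Conclusion.* If $d>d_0$, repeat each coordinate $\lfloor d/d_0\rfloor$ times, pad with zeros, and divide all vectors and $\varepsilon$ by $\sqrt{\lfloor d/d_0\rfloor}$. This embedding is an isometry, and the checks above are unchanged. In all cases $\varepsilon\sqrt d\le C\log n$. The class $\mathcal F$ is closed under rotations, and Lemma 4 and (9) give $A\le C\log^4n$. By (10), the expected gap is at least $\mu/10\ge c\min\{n^{-1/6},\sqrt{d/n}\}$. ∎

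**Proof of (b).** This adapts the example of Montasser et al. (2019). For $d\ge Cn$, the set $\{\pm d^{-1/2}\}^{\lfloor d/2\rfloor}$ contains $2^{2n}$ vectors at mutual distances at least $1/2$. From them choose distinct $v_i$ for $i\in[2n]$, and distinct $k_I$ for $I\subseteq[2n]$.

Let $x_i=(3v_i,0)$, $\varepsilon=d^{-1/2}$ and $\mu=1/8$, padding with a zero if $d$ is odd. Let $h_I=(\mu-\operatorname{dist}(\cdot,\{(3v_i,k_I):i\in I\}))_+$, with $h_\emptyset=0$. Then $h_I$ realizes $I$. These functions have disjoint supports, so for any points $y_l$,
$$\mathbb E\sup_I\sum_{l\le n}\epsilon_lh_I(y_l)\le\Big(\sum_I\sum_lh_I(y_l)^2\Big)^{1/2}\le\mu\sqrt n.$$
Now apply (9) and (10). ∎

### F Proofs of Theorems 5 and 6

Suppose every $f\in\mathcal F$ has norm at most $\Lambda$ and Euclidean Lipschitz constant $L_f$ on $\mathcal X$. Then all three Lipschitz conditions hold with $\eta\rho=2\Lambda L_f\rho_2$.

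For Theorem 5, take $\Lambda=RB_\Phi$ and $L_f=RL_\Phi$. The map $\Phi(x)\mapsto\Phi(Ux)$ extends to an isometry of the closed span of the features, which gives invariance. Also
$$g_f=\big\langle W^TW,\ \Phi(x)\otimes(\Phi(x^+)-\Phi(x^-))\big\rangle,\qquad\|W^TW\|_F\le R^2.$$
The Cauchy–Schwarz inequality gives $\mathfrak R_n(\mathcal G)\le2R^2B_\Phi^2/\sqrt n$.

For Theorem 6, take $L_f=\prod_lB_l$ and $\Lambda=L_f\rho_2$. Invariance holds because $\|W_1U\|_F=\|W_1\|_F$. Let $\mathcal H$ be the class of scalar networks with the same norm bounds. Splitting the last layer into rows shows that $\mathcal G$ lies in the convex hull of $\{g_h:h\in\mathcal H\}$. By Golowich et al. (2018, Theorem 1), $\mathfrak R_n(\mathcal H)\le(\sqrt{2D\log2}+1)\Lambda/\sqrt n$. Now apply (2). ∎
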